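\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\Hc}{H^{\mathrm{cts}}}
\newcommand{\Hd}{H^{\mathrm{dis}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Optimal Width of Deep ReLU Networks in the Kernel Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over-parametrization theory relies on two properties of the tangent kernel of a randomly initialized network: it is close to its infinite-width limit, and it is invertible. We determine, up to logarithmic factors, the worst-case width at which each property holds for ReLU networks of any fixed depth with Gaussian weights. The $n$ data points are not assumed to be random, and the bounds do not depend on their dimension.
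\begin{itemize}
\item The tangent kernel is a spectral approximation of its limit, with ridge parameter $\lambda$, at width $\wt\Theta(n/\lambda)$. For deep networks the previous bound was $\wt O(n^2/\lambda^2)$.
\item With at least two hidden layers, the tangent kernel of $\delta$-separated data is invertible, with polynomial condition number, at width $\wt\Theta(\sqrt n/\delta)$. Previous results for such data needed a layer of at least $n$ neurons.
\end{itemize}
It follows that gradient descent, with a centered output and a polynomially large output multiplier, reproduces neural tangent kernel ridge regression at the first width and fits arbitrary labels at the second.
\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_n\in\R^d$ be unit vectors with labels $Y\in\R^n$, and let $K$ be their kernel matrix. Ridge regression with parameter $\lambda>0$ amounts to solving a linear system in $K+\lambda I$. A matrix $\wh K$ can take the place of $K$ if
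\begin{align}\label{eq:spectral}
(1-\epsilon)(K+\lambda I)\preceq \wh K+\lambda I\preceq(1+\epsilon)(K+\lambda I).
\end{align}
Avron et al.\ \cite{akm17} showed that $\wt O(n/\lambda)$ random Fourier features achieve \eqref{eq:spectral} for constant $\epsilon$. If the features are drawn by leverage scores, then $n/\lambda$ can be replaced by the statistical dimension $s_\lambda(K)=\tr[K(K+\lambda I)^{-1}]$.

Lee, Shen, Song, Wang and Yu \cite{lsswy20} brought this point of view to neural networks. There $K$ is the infinite-width neural tangent kernel (NTK) matrix $\Hc$ \cite{jgh18}, and $\wh K$ is the tangent kernel matrix $\Hd$ of a network of width $m$ at initialization. With one hidden layer, each neuron is an independent random feature, so the sampling theory applies. Their aim was to lower the width at which a trained network behaves like kernel ridge regression. They obtained width $\wt O(n^4d/(\Lambda_0^4\epsilon))$ for the training predictions of one hidden layer, where $\Lambda_0=\lambda_{\min}(\Hc)$, and stated an unspecified polynomial bound for deeper networks.

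The required width has two sources. The kernel has to be good at initialization, and it has to stay good during training. The second requirement can be met at any width by scaling the output \cite{cob19}. No scaling helps with the first, and for deep networks its cost was not known. The matrix $\Hd$ is then no longer a sum of independent terms. The sampling error of each layer passes through nonsmooth maps in the later layers, and the backward pass reuses the weights of the forward pass. For general data, \eqref{eq:spectral} has been derived from entrywise estimates. Since the entries fluctuate at order $m^{-1/2}$, that approach stops at width $n^2/\lambda^2$.

If the goal is only to fit the labels, it is enough that $\Hd$ be invertible. A network of fixed depth has $O(m^2+md)$ parameters, so counting suggests that width $\sqrt n$ might suffice. This has been proved for smooth activations and random data of high dimension \cite{bam22}. Under the usual worst-case assumption that the points are $\delta$-separated, every result we know requires a layer of at least $n$ neurons.

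This paper settles both questions for ReLU networks of any fixed depth. Its contributions are the following.
\begin{itemize}
\item Width $\wt O(n/(\epsilon^2\lambda))$ gives \eqref{eq:spectral} for the full tangent kernel on every data set (Theorem~\ref{thm:spectral}).
\item With at least two hidden layers, width $\wt O(\sqrt n/\delta)$ gives $\lambda_{\min}(\Hd)=\Omega((\delta/n)^4)$ on every $\delta$-separated data set. Width $\wt O(\sqrt n/\delta^2)$ gives $\lambda_{\min}(\Hd)=\wt\Omega(\delta^4)$ (Theorem~\ref{thm:eigen}).
\item The widths $n/\lambda$ and $\sqrt n/\delta$ are both necessary up to logarithmic factors, and the second cannot be reached with one hidden layer (Theorem~\ref{thm:lower}).
\item At these widths, gradient descent on all layers with a centered and scaled output matches kernel ridge regression, respectively converges linearly to zero loss (Theorems~\ref{thm:equiv} and~\ref{thm:fit}).
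\end{itemize}

\section{Related work}

\paragraph{Leverage scores}
Ridge leverage scores of random features are studied in \cite{bac17,akm17,lsswy20}. We use instead the leverage scores of the data points inside a hidden layer. Reweighting vectors so that their scores become equal is the radial isotropic position of Barthe and Forster \cite{bar98,for02}. The interplay between reweighting and uniform sampling appears in \cite{clm15}. Our Lemma~\ref{lem:equalize} combines these ideas and adds a bound on the weights.

\paragraph{Kernel methods}
Entrywise concentration of the deep ReLU tangent kernel is proved in \cite{adh19}, and with the rate $\wt O(m^{-1/2})$ in \cite{bgw21}. Zandieh et al.\ \cite{zha21} construct random features for the deep NTK; their spectral guarantee for these features covers one hidden layer. Sketches and sampling schemes such as \cite{akk20,wz22} approximate kernels by features that are not the gradients of a network. Fan and Wang \cite{fw20} compute the limiting spectrum at width proportional to $n$ for nearly orthogonal data. The decay $k^{-3/2}$ of the Taylor coefficients of the ReLU NTK, which guides our choice of a reference kernel, comes from its comparison with the Laplace kernel \cite{bb21,cx21}.

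\paragraph{Convergence of neural networks}
Widths polynomial in $n$ and in $1/\delta$ or $1/\Lambda_0$ are obtained in \cite{ll18,dzps19,als19,zg19,os20}. Lower bounds on the smallest eigenvalue of a deep network with a layer of width $\wt\Omega(n)$ are given in \cite{nmm21,bczb23}, and for arbitrary separated data in \cite{kmm24}. A nearly linear number of parameters is known to suffice for one hidden layer and random data \cite{dan20,mz22}. The closest result to Theorem~\ref{thm:eigen} is due to Bombari, Amani and Mondelli \cite{bam22}. They reach width $\wt O(\sqrt n)$ for smooth activations and independent data with a concentration property, when the input dimension is at least of the order of the width. Their training guarantee, like ours, uses a rescaled network with zero initial output.

\paragraph{Memorization}
Networks with $\wt O(\sqrt n)$ neurons that fit $n$ well-separated points are known to exist \cite{ysj19,ver20}. Those constructions set the weights by hand. Theorem~\ref{thm:fit} reaches the same size by gradient descent from Gaussian weights.

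\paragraph{Notations}
The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. We write $\odot$ for the entrywise product, and scalar functions act on matrices entrywise. The number $L$ of hidden layers is fixed. The constants $C,c>0$ and those in $O(\cdot)$ depend only on $L$, and may change from line to line. The failure probability is $\zeta\in(0,1/10)$, and $\ell:=\log(mn/\zeta)$. A tilde hides powers of $\ell$.

\section{Main results}

Sections~\ref{sec:main_spectral} and~\ref{sec:main_eigen} concern the kernel at initialization. Section~\ref{sec:main_train} applies them to training.

\subsection{Kernel approximation by a deep network}\label{sec:main_spectral}

\begin{definition}[Network and tangent kernel]\label{def:net}
Let $\sigma(t)=\max\{t,0\}$ and $\sigma'(t)=\one[t>0]$. The parameters are $\theta=(W_1,\dots,W_L,a)$, with $W_1\in\R^{m\times d}$, $W_2,\dots,W_L\in\R^{m\times m}$ and $a\in\R^m$. Put
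\begin{align*}
h_0(x)=x,\qquad h_l(x)=\sqrt{2/m}\,\sigma(W_lh_{l-1}(x)),\qquad f(\theta,x)=a^\top h_L(x).
\end{align*}
The initialization $\theta_0$ has independent $\mathcal N(0,1)$ entries, and $\Hd_{ij}=\langle\nabla_\theta f(\theta_0,x_i),\nabla_\theta f(\theta_0,x_j)\rangle$.
\end{definition}

\begin{definition}[Infinite-width kernel]\label{def:ntk}
Let $\kappa_0(s)=\frac12+\frac1\pi\arcsin s$ and $\kappa_1(s)=s\kappa_0(s)+\frac1\pi\sqrt{1-s^2}$. Starting from $\Sigma_0=\Theta_0=[x_i^\top x_j]_{ij}$, put
\begin{align*}
\Sigma_l=\kappa_1(\Sigma_{l-1}),\qquad \Theta_l=\Theta_{l-1}\odot\kappa_0(\Sigma_{l-1})+\Sigma_l,\qquad \Hc=\Theta_L .
\end{align*}
\end{definition}

The diagonal entries of $\Hc$ equal $L+1$, so $\|\Hc\|\le(L+1)n$.

\begin{theorem}[Spectral approximation at any fixed depth]\label{thm:spectral}
Let $L\ge1$ and let $x_1,\dots,x_n$ be arbitrary unit vectors. Let $\lambda\in(0,\|\Hc\|]$ and $\epsilon\in(0,1/2]$. If $m\ge C\ell^9n/(\epsilon^2\lambda)$, then with probability at least $1-\zeta$,
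\begin{align}\label{eq:main}
(1-\epsilon)(\Hc+\lambda I)\preceq \Hd+\lambda I\preceq(1+\epsilon)(\Hc+\lambda I).
\end{align}
\end{theorem}

When $\Lambda_0>0$, the choice $\lambda=\Lambda_0$ gives $(1-2\epsilon)\Hc\preceq\Hd\preceq(1+2\epsilon)\Hc$ at width $\wt O(n/(\epsilon^2\Lambda_0))$.

\subsection{The smallest eigenvalue at square-root width}\label{sec:main_eigen}

\begin{definition}[Separation]
For $\delta\in(0,1]$, unit vectors $x_1,\dots,x_n$ are $\delta$-separated if $\|x_i\pm x_j\|\ge\delta$ for all $i\ne j$. Equivalently, $|x_i^\top x_j|\le1-\delta^2/2$.
\end{definition}

\begin{theorem}[Smallest eigenvalue]\label{thm:eigen}
Let $L\ge2$ and let $x_1,\dots,x_n$ be $\delta$-separated. Each of the following holds with probability at least $1-\zeta$.
\begin{enumerate}
\item If $m\ge C\ell^3\sqrt n/\delta$, then $\lambda_{\min}(\Hd)\ge c(\delta/n)^4$.
\item If $m\ge C\ell^4\sqrt n/\delta^2$, then $\lambda_{\min}(\Hd)\ge c\,\delta^4/\log^2(2n)$.
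\end{enumerate}
\end{theorem}

For constant $\delta$ the network has $\wt O(n+d\sqrt n)$ parameters. The next theorem shows that the dependence on $n/\lambda$ in Theorem~\ref{thm:spectral}, and on both $n$ and $\delta$ in Part~1 above, is optimal.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $L\ge1$, $n\ge C$ and $m\ge C\log n$.
\begin{enumerate}
\item Let $n$ be even and $m\le cn/\lambda$. There are $n$ points on the unit circle with $s_\lambda(\Hc)\le2$ for which \eqref{eq:main}, with $\epsilon=1/2$, fails with probability at least $0.9$.
\item Let $\delta\le c$ and $m\le c\sqrt n/(\delta\sqrt{\log n})$. There are $n$ $\delta$-separated points in dimension $O(\log n)$ for which $\Hd$ is singular with probability at least $0.9$. If $L=1$, this holds whenever $m\le cn/(\delta\log^{3/2}n)$.
\end{enumerate}
\end{theorem}

\subsection{Application in training deep networks}\label{sec:main_train}

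We center and scale the output as in \cite{cob19}, and regularize toward the initialization as in \cite{hly20}.

\begin{definition}[Training]\label{def:train}
Let $X=(x_1,\dots,x_n)$, $Y\in[-1,1]^n$ and $\lambda\ge0$. Fix a multiplier $\alpha\ge(mn/\zeta)^C$, and put $u(\theta,x)=\alpha(f(\theta,x)-f(\theta_0,x))$. Run gradient descent from $\theta_0$ on
\begin{align*}
\tfrac12\|Y-u(\theta,X)\|^2+\tfrac12\lambda\alpha^2\|\theta-\theta_0\|^2
\end{align*}
with step size $\eta/\alpha^2$, where $\eta=c/n$. Write $u_t(x)=u(\theta_t,x)$ for the predictor after $t$ steps.
\end{definition}

Let $X'$ be a list of $n$ unit test vectors. Write $\Hc_{X'X}$ and $\Hc_{X'X'}$ for the corresponding blocks of the infinite-width kernel. The ridge regression predictor and its posterior covariance are
\begin{align*}
u^*(X')=\Hc_{X'X}(\Hc+\lambda I)^{-1}Y,\qquad P=\Hc_{X'X'}-\Hc_{X'X}(\Hc+\lambda I)^{-1}\Hc_{XX'} .
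\end{align*}

\begin{theorem}[Equivalence with kernel ridge regression]\label{thm:equiv}
Under the conditions of Theorem~\ref{thm:spectral}, with probability at least $1-\zeta$, every $t\ge C\ell n/\lambda$ satisfies
\begin{align*}
\|u_t(X')-u^*(X')\|\le\epsilon+\epsilon\sqrt{(\lambda+\|P\|)\,Y^\top(\Hc+\lambda I)^{-1}Y}.
\end{align*}
\end{theorem}

For $X'=X$ we have $\|P\|\le\lambda$. If $X$ and $X'$ are independent samples from one distribution and $\lambda\ge C\ell$, then $\|P\|\le3\lambda$ with high probability (Lemma~\ref{lem:iid}). In both cases the root mean square difference between the two predictors is at most $3\epsilon$.

\begin{theorem}[Convergence at square-root width]\label{thm:fit}
Let $\lambda=0$. Assume the conditions of either part of Theorem~\ref{thm:eigen}, and let $\mu$ be the eigenvalue bound of that part. With probability at least $1-\zeta$, for all $Y\in[-1,1]^n$ and all $t\ge0$,
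\begin{align*}
\|u_t(X)-Y\|\le(1-c\mu/n)^t\,\|Y\| .
\end{align*}
\end{theorem}

\begin{remark}
The three theorems on the kernel concern the standard Gaussian initialization with no modification. The two training theorems use the centering and the large multiplier. They do not cover $\alpha=1$, or the weight decay toward the origin used in \cite{lsswy20}. Likewise, Theorem~\ref{thm:lower} says nothing about training outside the kernel regime.
\end{remark}

\section{Overview of techniques}

\paragraph{Spectral approximation}
We replace the infinite layers by finite ones, starting at the input. Derivatives are propagated forward, so each new layer contributes a sum over independent neurons. The reuse of the weights in the derivative then changes each entry by only $O(1/m)$. The nonlinear part of the effect on later layers is $\wt O(1/m)$ per entry as well. Such errors have spectral norm $\wt O(n/m)$, which the ridge absorbs.

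What remains is an average of $m$ independent matrices $N$. Matrix Bernstein applies once we show $\E[N^2]\preceq\wt O(n)(M+\lambda I)$, where $M$ is the current kernel. The delicate entries of $N$ have the form
\begin{align*}
\frac{(\sigma(w^\top x_i)-\sigma(w^\top x_j))^2}{\|x_i-x_j\|},
\end{align*}
because $\kappa_0'$ is unbounded. We split them by distance scale. At each scale, a row is the product of a fixed function of $x_i^\top x_j$ and a narrow function of $w^\top x_j$. Both factors are dominated by the kernel $\sum_k(k+1)^{-3/2}s^k$, which also dominates its own square. Each scale then costs only a polylogarithmic factor.

\paragraph{Smallest eigenvalue}
Let $G$ be the Gram matrix of the vectors $h_{L-1}(x_i)$. The weights $W_L$ contribute $\frac2m\sum_ra_r^2D_rGD_r$ to $\Hd$, where $D_r$ is the diagonal matrix of activations of neuron $r$. Matrix Chernoff requires width proportional to $\|G\|$, which is of order $n$.

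We replace $G$ by a smaller matrix with a flat spectrum. A small-ball inequality shows that width $\wt O(k/\delta)$ makes any given $k$ of these vectors linearly independent. From this we deduce that the $n$ vectors can be reweighted so that all their ridge leverage scores equal $\wt\Theta(k/n)$. After whitening and normalization, their Gram matrix has norm $\wt O(n/k)$. Layer $L$ therefore needs only $\wt O(n/(k\delta))$ neurons, and $k=\sqrt n$ balances the two layers. The reweighting is used only in the proof.

\section{Conclusion}

Gaussian ReLU networks with a fixed number $L\ge2$ of hidden layers have two different width thresholds on worst-case data. The tangent kernel becomes invertible at width $\wt\Theta(\sqrt n/\delta)$, and it approximates its limit at width $\wt\Theta(n/\lambda)$. We leave open the dependence on the depth, and whether width $\wt O(\sqrt n)$ suffices for training with multiplier $\alpha=1$. We also leave open whether leverage score initialization lowers $n/\lambda$ to $s_\lambda(\Hc)$ in deep networks.

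\paragraph{Roadmap}
Section~\ref{app:pre} collects tools. Section~\ref{app:spectral} proves Theorem~\ref{thm:spectral}, Section~\ref{app:eigen} proves Theorem~\ref{thm:eigen}, and Section~\ref{app:lower} proves Theorem~\ref{thm:lower}. Section~\ref{app:train} proves the two training theorems.

\appendix
\section*{Appendix}

\section{Preliminaries}\label{app:pre}

We assume $m\ge C\ell$ throughout, which follows from the conditions of each theorem. Tail bounds are applied at failure level $e^{-10\ell}$, and we take unions of $O((mn)^3)$ events. Their total failure probability is below $\zeta/2$. This is the meaning of ``with high probability''. For a matrix, $O(\cdot)$ is a bound on every entry.

We use the Schur product theorem without comment: if $A\preceq B$ and $Q\succeq0$, then $A\odot Q\preceq B\odot Q$. In particular, an inequality between the coefficients of two power series gives a semidefinite inequality when the series are applied to a Gram matrix.

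\subsection{Probability tools}

\begin{lemma}[Scalar Bernstein and Gaussian norms, see \cite{ver18}]\label{lem:scalar}
The average of $m$ independent copies of a variable with sub-exponential norm $K$ is within $CK\sqrt{\ell/m}$ of its mean with high probability. A standard Gaussian matrix with $m$ rows and at most $m$ columns has norm at most $3\sqrt m$ with high probability.
\end{lemma}

\begin{lemma}[Matrix concentration, see \cite{tro15}]\label{lem:matrix}
Let $X_r$ be independent symmetric $N\times N$ matrices.
\begin{enumerate}
\item (Bernstein) If $\E X_r=0$, $\|X_r\|\le K$ and $\|\sum_r\E X_r^2\|\le V$, then
$\Pr[\|\sum_rX_r\|\ge t]\le2N\exp(-t^2/(2V+2Kt/3))$.
\item (Chernoff) If $0\preceq X_r\preceq KI$ and $\sum_r\E X_r\succeq\mu I$, then
$\Pr[\lambda_{\min}(\sum_rX_r)\le\mu/2]\le Ne^{-\mu/(8K)}$.
\item (Gaussian series) Let $A_r$ be fixed $N_1\times N_2$ matrices and let $g_r$ be independent standard Gaussians. For $p\ge2\log(N_1+N_2)$,
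\begin{align*}
\Big(\E\Big\|\sum_rg_rA_r\Big\|^p\Big)^{1/p}\le C\sqrt p\,\max\Big\{\Big\|\sum_rA_rA_r^\top\Big\|,\Big\|\sum_rA_r^\top A_r\Big\|\Big\}^{1/2}.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{lemma}[Renewal theorem \cite{efp49}]\label{lem:renewal}
Let $N_1,N_2,\dots$ be i.i.d.\ nonnegative integers with finite mean and $\Pr[N_1=1]>0$. Then $\sum_{j\ge0}\Pr[N_1+\dots+N_j=k]\to1/\E N_1$ as $k\to\infty$.
\end{lemma}

\subsection{The arc-cosine functions}

For standard Gaussians $g,g'$ with correlation $s$, we have $\kappa_0(s)=2\E[\sigma'(g)\sigma'(g')]$ and $\kappa_1(s)=2\E[\sigma(g)\sigma(g')]$ \cite{cs09}. Also $\kappa_1'=\kappa_0$. Both functions have nonnegative Taylor coefficients with sum $1$, and their constant terms are $1/2$ and $1/\pi$. By the series of $\arcsin$, the $k$-th coefficient of $\kappa_0$ is $\Theta(k^{-3/2})$ for odd $k$. That of $\kappa_1$ is $\Theta(k^{-5/2})$ for even $k\ge2$.

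\begin{lemma}\label{lem:disk}
For complex $|z|\le1$ we have $\frac13|1-z|\le|1-\kappa_1(z)|\le|1-z|$ and $|1+\kappa_1(z)|\ge2/\pi$.
\end{lemma}
\begin{proof}
The series $(1-\kappa_1(z))/(1-z)$ has nonnegative coefficients with sum $\kappa_1'(1)=1$, and its constant term is $1-1/\pi$. So its modulus lies in $[1-2/\pi,1]$. The last claim follows from $|\kappa_1(z)-1/\pi|\le1-1/\pi$.
\end{proof}

The next bound uses the Hadamard power argument of \cite{os20}.

\begin{lemma}\label{lem:population}
Let $S$ be the Gram matrix of at most $n$ $\delta$-separated unit vectors. Then
\begin{align*}
\lambda_{\min}(\kappa_0(S))\ge c\,\delta\log^{-1/2}(2n),\qquad\lambda_{\min}(\kappa_1(S))\ge c\,\delta^3\log^{-3/2}(2n).
\end{align*}
\end{lemma}
\begin{proof}
For $k\ge2\delta^{-2}\log(2n)$, the off-diagonal entries of $S^{\odot k}$ have modulus at most $1/(2n)$. Hence $S^{\odot k}\succeq I/2$. Sum the Taylor coefficients over these $k$.
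\end{proof}

\subsection{Passing through one layer}\label{sec:layer}

Fix a layer $l$ and condition on the earlier ones. Write $h_i=h_{l-1}(x_i)$, and suppose that $\nu_i:=\|h_i\|>0$. Let $S=[s_{ij}]$ be the matrix of cosines $h_i^\top h_j/(\nu_i\nu_j)$, and let $\rho=\kappa_1(S)$. Let $\wh\nu_i$ and $\wh s_{ij}$ be the norms and cosines of the vectors $h_l(x_i)$. For a standard Gaussian vector $w$, define
\begin{align*}
g_i=\frac{w^\top h_i}{\nu_i},\qquad v_i=\sqrt2\,\sigma(g_i),\qquad p_{ij}=\frac{v_i^2+v_j^2}2,\qquad q_{ij}=(1-\rho_{ij})p_{ij}-\frac{(v_i-v_j)^2}2 .
\end{align*}
Then $v_iv_j=\rho_{ij}p_{ij}+q_{ij}$, $\E p_{ij}=1$ and $\E q_{ij}=0$. A bar denotes the average as $w$ runs over the $m$ rows of $W_l$. Put $\tau=\sqrt{\ell/m}$.

\begin{lemma}[First-order expansion]\label{lem:layer}
With high probability, for all $i,j$, we have $\ov p_{ij}=1+O(\tau)$, $\ov q_{ij}=O(\tau(1-\rho_{ij}))$, and
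\begin{align*}
\wh\nu_i\wh\nu_j=\nu_i\nu_j\big(\ov p_{ij}+O(\tau^2)\big),\qquad\wh s_{ij}=\rho_{ij}+\ov q_{ij}+O\big(\tau^2(1-\rho_{ij})\big).
\end{align*}
\end{lemma}
\begin{proof}
We have $|v_i-v_j|\le\sqrt2|g_i-g_j|$. By Lemma~\ref{lem:disk}, $g_i-g_j$ has variance $2(1-s_{ij})\le6(1-\rho_{ij})$. So $p_{ij}$, $q_{ij}$ and $v_i^2-v_j^2$ have sub-exponential norms $O(1)$, $O(1-\rho_{ij})$ and $O(\sqrt{1-\rho_{ij}})$. Lemma~\ref{lem:scalar} gives the first two claims. Since $(\wh\nu_i/\nu_i)^2$ is the average of $v_i^2$, it also gives
\begin{align*}
\Delta:=\tfrac12(\wh\nu_i/\nu_i-\wh\nu_j/\nu_j)^2=O(\tau^2(1-\rho_{ij})).
\end{align*}
The other claims follow from the identities
\begin{align*}
\frac{\wh\nu_i\wh\nu_j}{\nu_i\nu_j}=\ov p_{ij}-\Delta,\qquad
\wh s_{ij}=\frac{\rho_{ij}\ov p_{ij}+\ov q_{ij}}{\ov p_{ij}-\Delta}=\rho_{ij}+\frac{\ov q_{ij}+\rho_{ij}\Delta}{\ov p_{ij}-\Delta}.
\end{align*}
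\end{proof}

Applying Lemmas~\ref{lem:scalar}, \ref{lem:disk} and~\ref{lem:layer} to each layer in turn gives the following.

\begin{corollary}[Typical initialization]\label{cor:good}
With high probability, for all $l,i,j$:
\begin{enumerate}
\item $1/2\le\|h_l(x_i)\|\le2$.
\item The cosine $s$ of $h_l(x_i)$ and $h_l(x_j)$ satisfies $c(1-x_i^\top x_j)\le1-s\le C(1-x_i^\top x_j)$.
\item The norms of $W_1x_i$, of $W_2,\dots,W_L$, and of $a$ are at most $3\sqrt m$.
\end{enumerate}
\end{corollary}

Cosines in hidden layers are nonnegative. So if the data are $\delta$-separated, the normalized vectors of every layer are $c\delta$-separated. Whenever we condition on some layers, we assume that they satisfy Corollary~\ref{cor:good}.

\section{Spectral approximation of the deep tangent kernel}\label{app:spectral}

In this section we assume the conditions of Theorem~\ref{thm:spectral}. In particular, $n/m\le\lambda$. For $M\succeq0$ write
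\begin{align*}
\|A\|_M=\|(M+\lambda I)^{-1/2}A(M+\lambda I)^{-1/2}\| .
\end{align*}
An $n\times n$ matrix with entries $O(b)$ has $\|A\|_M=O(bn/\lambda)$.

Section~\ref{sec:hybrid} defines kernels $M_0,\dots,M_L$ that lead from $\Hc$ to $\Hd$. Sections~\ref{sec:reference} and~\ref{sec:rows} prove the main variance estimate. Sections~\ref{sec:hidden} and~\ref{sec:output} bound the steps between consecutive kernels.

\subsection{Definitions}\label{sec:hybrid}

Let $J_l(x)$ be the Jacobian of $h_l(x)$ with respect to $(W_1,\dots,W_l)$, and let $J_0=0$. If $w_r$ is row $r$ of $W_l$, then row $r$ of $J_l(x)$ is
\begin{align}\label{eq:jacobian}
\sqrt{2/m}\;\sigma'(w_r^\top h_{l-1}(x))\,\big[\,w_r^\top J_{l-1}(x),\ \ e_r^\top\otimes h_{l-1}(x)^\top\big].
\end{align}
Thus $\|J_l(x)\|^2\le\frac2m(\|W_l\|^2\|J_{l-1}(x)\|^2+\|h_{l-1}(x)\|^2)$, and Corollary~\ref{cor:good} gives
\begin{align}\label{eq:jnorm}
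\|J_l(x_i)\|^2\le C/m .
\end{align}

\begin{definition}[Kernel of the first $l$ layers]
For a vector $w$, let
\begin{align*}
\mathsf Q_l(w)_{ij}=w^\top J_l(x_i)J_l(x_j)^\top w+h_l(x_i)^\top h_l(x_j).
\end{align*}
Let $Q_l$ be the mean of $\mathsf Q_l(w)$ over a standard Gaussian $w$.
\end{definition}

These matrices are positive semidefinite, and $\Hd=\mathsf Q_L(a)$. By \eqref{eq:jnorm}, the entries of $Q_l$ are $O(1)$.

\begin{definition}[Hybrid kernels]
Let $F_0=1$, $G_0=0$, and
\begin{align*}
F_{k+1}(z)=\kappa_0(z)F_k(\kappa_1(z)),\qquad G_{k+1}(z)=\kappa_1(z)F_k(\kappa_1(z))+G_k(\kappa_1(z)).
\end{align*}
If $s$ is the cosine of $h_l(x_i)$ and $h_l(x_j)$, put
\begin{align*}
(M_l)_{ij}=(Q_l)_{ij}\,F_{L-l}(s)+\|h_l(x_i)\|\,\|h_l(x_j)\|\,G_{L-l}(s).
\end{align*}
\end{definition}

Downward induction on $l$ in Definition~\ref{def:ntk} gives $\Theta_L=\Theta_l\odot F_{L-l}(\Sigma_l)+G_{L-l}(\Sigma_l)$. Hence $M_0=\Hc$, while $M_L=Q_L$. The series $F_k$ and $G_k$ have nonnegative coefficients, so $M_l\succeq0$.

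\begin{definition}[Regular functions]
A power series $\Phi$ with real coefficients is regular if, on the open unit disk,
\begin{align*}
|\Phi(z)|\le C,\qquad|\Phi'(z)|\le C|1-z^2|^{-1/2},\qquad|\Phi''(z)|\le C|1-z^2|^{-3/2}.
\end{align*}
\end{definition}

The functions $\kappa_0$ and $\kappa_1$ are regular, and so are sums and products of regular functions. By Lemma~\ref{lem:disk}, a regular $\Phi$ satisfies
\begin{align}\label{eq:composed}
|\Phi'(\kappa_1(z))|\le C|1-z|^{-1/2},\qquad|\Phi''(\kappa_1(z))|\le C|1-z|^{-3/2}.
\end{align}
So $\Phi(\kappa_1(z))$ is regular too. It follows that $F_k$ and $G_k$ are regular for $k\le L$.

\subsection{A reference kernel}\label{sec:reference}

We use the notation of Section~\ref{sec:layer}. For a real power series $b(z)=\sum_kb_kz^k$, define
\begin{align*}
K_*=\sum_{k\ge0}(k+1)^{-3/2}S^{\odot k},\qquad\|b\|_*^2=\sum_{k\ge0}(k+1)^{3/2}b_k^2 .
\end{align*}
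If $\|b\|_*<\infty$, the series converges absolutely on $[-1,1]$.

\begin{lemma}[Later layers dominate $K_*$]\label{lem:dominate}
For $1\le k\le L$ we have $F_k(\rho)\succeq cK_*$.
\end{lemma}
\begin{proof}
The function $F_k$ is $\kappa_0$ times $k-1$ series with nonnegative coefficients and constant terms at least $1/2$. So $F_k(\rho)\succeq2^{1-k}\kappa_0(\kappa_1(S))$. It remains to show that the $r$-th coefficient of $\kappa_0(\kappa_1(z))$ is at least $c(r+1)^{-3/2}$.

Let $N_1,N_2,\dots$ be independent with generating function $\kappa_1$, and let $T_j=N_1+\dots+N_j$. The $N_i$ have mean $1$, and they take the values $0$ and $1$ with positive probability. The $r$-th coefficient is at least
\begin{align*}
c\sum_{j\text{ odd}}j^{-3/2}\Pr[T_j=r],
\end{align*}
which is positive for every $r$. Condition on $N_1$ and apply Lemma~\ref{lem:renewal} to the sums $N_{2i}+N_{2i+1}$. By Fatou's lemma, $\liminf_r\sum_{j\text{ odd}}\Pr[T_j=r]\ge1/2$. The terms with $j>2r$ contribute at most $\sum_{j>2r}\Pr[T_j\le j/2]\le\sum_{j>2r}e^{-cj}$, which tends to $0$. So for large $r$ the coefficient is at least $c(2r)^{-3/2}/4$.
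\end{proof}

\begin{lemma}[Bounding $\|b\|_*$]\label{lem:bnorm}
Let $t\ge0$. If $|b'(z)|\le|1-z|^{-1/2}(1+t|1-z|)^{-1}$ on the open unit disk, then $\|b\|_*\le|b(0)|+C(1+t)^{-1/4}$.
\end{lemma}
\begin{proof}
Let $\omega$ be the measure with density $(1-|z|^2)^{-1/2}$ on the disk. In polar coordinates,
\begin{align*}
\int|b'|^2\,d\omega=\pi\sum_{k\ge1}k^2b_k^2\,\mathrm B(k,\tfrac12)\ge c\sum_{k\ge1}(k+1)^{3/2}b_k^2,
\end{align*}
where $\mathrm B$ is the Beta function. The set $\{|1-z|\le r\}$ has measure at most $Cr^{3/2}$. Summing over $r=2,1,\frac12,\dots$ bounds the integral by $C\sum_rr^{1/2}(1+tr)^{-2}\le C(1+t)^{-1/2}$.
\end{proof}

\begin{lemma}[Products]\label{lem:product}
Fix an index $i$ and a series $b$. For each $w$, let $\phi_w:[0,\infty)\to\R$ be absolutely continuous with $\phi_w(0)^2+\int_0^\infty(\phi_w')^2\le B^2$. Then the vector $\xi$ with entries $\xi_j=b(s_{ij})\phi_w(v_j)$ satisfies
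\begin{align*}
\E[\xi\xi^\top]\preceq CB^2\|b\|_*^2\,K_* .
\end{align*}
\end{lemma}
\begin{proof}
Let $\mathbf b_j=b(s_{ij})$ and $y_j=h_j/\nu_j$. For any $u\in\R^n$ we have $u^\top\mathbf b=\sum_kb_k\langle y_i^{\otimes k},\sum_ju_jy_j^{\otimes k}\rangle$. The Cauchy--Schwarz inequality gives $\mathbf b\mathbf b^\top\preceq\|b\|_*^2K_*$.

Next, $\phi_w(v)=\phi_w(0)+\int_0^\infty\phi_w'(t)\one[v>t]\,dt$. By Cauchy--Schwarz again, for every $w$,
\begin{align*}
\Big(\sum_ju_j\phi_w(v_j)\Big)^2\le B^2\sum_{j,k}u_ju_k\big(1+\min\{v_j,v_k\}\big).
\end{align*}
Since $|\sigma(g)-\sigma(g')|+|\sigma(-g)-\sigma(-g')|=|g-g'|$, symmetry gives $\E|v_j-v_k|=\E|g_j-g_k|/\sqrt2$. Therefore
\begin{align*}
\E\min\{v_j,v_k\}=\frac1{\sqrt\pi}-\sqrt{\frac{1-s_{jk}}{2\pi}} .
\end{align*}
The $r$-th Taylor coefficient of this function of $s_{jk}$ is $O((r+1)^{-3/2})$. Altogether,
\begin{align*}
\E[\xi\xi^\top]\preceq CB^2\,\mathbf b\mathbf b^\top\odot K_*\preceq CB^2\|b\|_*^2\,K_*\odot K_*\preceq CB^2\|b\|_*^2\,K_*,
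\end{align*}
where the last step holds because $\sum_{j=0}^r(j+1)^{-3/2}(r-j+1)^{-3/2}\le C(r+1)^{-3/2}$.
\end{proof}

\subsection{Bounding one row of the first-order term}\label{sec:rows}

Let $\Omega$ be the set of $w$ such that
\begin{align*}
g_i^2\le C_0\ell\quad\text{and}\quad(g_i-g_j)^2\le C_0\ell(1-s_{ij})\quad\text{for all }i,j,
\end{align*}
and also $\|w\|\le3\sqrt m$ if $l\ge2$. For a large constant $C_0$ we have $\Pr[w\notin\Omega]\le e^{-10\ell}$. If $s_{ij}=1$, then $v_i=v_j$ and $q_{ij}=0$. In that case we interpret $\Phi'(\rho_{ij})q_{ij}$ as $0$.

\begin{lemma}[Row estimate]\label{lem:row}
Let $\Phi$ be regular and fix $i$. Let $\xi$ be either the vector $(\Phi(\rho_{ij})p_{ij})_j$ or the vector $(\Phi'(\rho_{ij})q_{ij})_j$. Then
\begin{align*}
\E[\one_\Omega\,\xi\xi^\top]\preceq C\ell^8K_*+C\lambda I .
\end{align*}
\end{lemma}
\begin{proof}
By the definition of $q_{ij}$, it is enough to treat vectors of the following two kinds.

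\emph{First kind: $b(s_{ij})p_{ij}$, where $b(z)$ is $\Phi(\kappa_1(z))$ or $(1-\kappa_1(z))\Phi'(\kappa_1(z))$.}
By \eqref{eq:composed} and Lemma~\ref{lem:disk}, $|b'(z)|\le C|1-z|^{-1/2}$. So $\|b\|_*\le C$ by Lemma~\ref{lem:bnorm}. On $\Omega$ we have $p_{ij}=\phi_w(v_j)$, where
\begin{align*}
\phi_w(v)=\min\{(v_i^2+v^2)/2,\ 2C_0\ell\}.
\end{align*}
Lemma~\ref{lem:product} applies with $B=C\ell$ and gives the bound $C\ell^2K_*$.

\emph{Second kind: $\xi_j=\Phi'(\rho_{ij})(v_i-v_j)^2$.}
Put $k=\lceil10\ell\rceil$, $\psi(z)=(1-z)\Phi'(\kappa_1(z))$, and
\begin{align*}
b_t(z)=k\,\psi(z)\,(1+t(1-z))^{-k-1}.
\end{align*}
For $s\in[-1,1)$ we have $\Phi'(\kappa_1(s))=\int_0^\infty b_t(s)\,dt$. Let $r_t^2=6C_0\ell/(1+t)$, and define
\begin{align*}
\xi_j'=\int_0^{m^2}b_t(s_{ij})\min\{(v_i-v_j)^2,\,r_t^2\}\,dt .
\end{align*}

We first show that $|\xi_j-\xi'_j|\le C\ell/m$ on $\Omega$. Write $s=s_{ij}$. Both quantities vanish if $s=1$, so let $s<1$. On $\Omega$ we have $(v_i-v_j)^2\le2C_0\ell(1-s)$. The range $t>m^2$ contributes to $\xi_j$ at most
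\begin{align*}
\frac{|\Phi'(\kappa_1(s))|\,(v_i-v_j)^2}{(1+m^2(1-s))^k}\le\frac{C\ell\sqrt{1-s}}{1+m^2(1-s)}\le\frac{C\ell}m .
\end{align*}
If $t(1-s)\le1$, then $(1+t)(1-s)\le3$, so taking the minimum has no effect. If $t(1-s)>1$, then $|b_t(s)|\le Ck2^{-k}$. Hence the minimum changes the integral by at most $C\ell m^2k2^{-k}\le C\ell/m$.

Next we bound $\xi'$. By \eqref{eq:composed}, $|\psi(z)|\le C|1-z|^{1/2}$ and $|\psi'(z)|\le C|1-z|^{-1/2}$. Since $1-z$ has positive real part, $|1+t(1-z)|\ge\max\{1,(1+t|1-z|)/\sqrt2\}$. Therefore
\begin{align*}
|b_t'(z)|\le Ck^2|1-z|^{-1/2}(1+t|1-z|)^{-1},\qquad|b_t(0)|\le Ck/(1+t).
\end{align*}
Lemma~\ref{lem:bnorm} gives $\|b_t\|_*\le C\ell^2(1+t)^{-1/4}$. The function $\phi_w(v)=\min\{(v_i-v)^2,r_t^2\}$ satisfies
\begin{align*}
\phi_w(0)^2+\int(\phi_w')^2\le r_t^4+Cr_t^3\le C\ell^2(1+t)^{-3/2}.
\end{align*}
By Lemma~\ref{lem:product} and Minkowski's inequality, every $u\in\R^n$ satisfies
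\begin{align*}
\big(\E(u^\top\xi')^2\big)^{1/2}\le\int_0^{m^2}\frac{C\ell^3}{1+t}\,dt\cdot(u^\top K_*u)^{1/2}\le C\ell^4(u^\top K_*u)^{1/2}.
\end{align*}
Finally, on $\Omega$ we have $\|\xi-\xi'\|^2\le C\ell^2n/m^2\le C\lambda$.
\end{proof}

\subsection{Replacing one hidden layer}\label{sec:hidden}

\begin{lemma}\label{lem:hidden}
For $1\le l\le L$, with high probability $\|M_l-M_{l-1}\|_{M_{l-1}}\le C\sqrt{\ell^9n/(\lambda m)}$.
\end{lemma}
\begin{proof}
Condition on the layers before $l$. Write $M=M_{l-1}$, $F=F_{L-l}$, $G=G_{L-l}$, and
\begin{align*}
Q=Q_{l-1}\odot\kappa_0(S)+\nu\nu^\top\odot\rho .
\end{align*}
The recursion for $F_k$ and $G_k$ gives
\begin{align}\label{eq:M}
M=Q\odot F(\rho)+\nu\nu^\top\odot G(\rho).
\end{align}

\emph{Step 1: reduction to an independent sum.}
By \eqref{eq:jacobian} we have $Q_l=\ov V$, where $V=V(w)\succeq0$ has entries
\begin{align*}
V_{ij}=2\sigma'(g_i)\sigma'(g_j)\,\mathsf Q_{l-1}(w)_{ij}+\nu_i\nu_jv_iv_j .
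\end{align*}
Let $A=J_{l-1}(x_i)J_{l-1}(x_j)^\top$. Then $\|A\|\le C/m$ by \eqref{eq:jnorm}. Let $\Pi$ be the projection onto the span of $h_i$ and $h_j$. The pair $(g_i,g_j)$ depends only on $\Pi w$, which is independent of $(I-\Pi)w$. Hence
\begin{align*}
\E[2\sigma'(g_i)\sigma'(g_j)\,w^\top Aw]&=\kappa_0(s_{ij})\tr[(I-\Pi)A]+\E[2\sigma'(g_i)\sigma'(g_j)\,w^\top\Pi A\Pi w]\\
&=\kappa_0(s_{ij})\tr[A]+O(1/m),
\end{align*}
where the second step uses that $\Pi$ has rank at most $2$. Thus $\E V=Q+O(1/m)$. The entries of $V$ have sub-exponential norm $O(1)$, so $\ov V=Q+O(\tau)$ with high probability.

The numbers $\rho_{ij}$ and $\wh s_{ij}$ lie in $[0,1]$, and Lemma~\ref{lem:layer} gives $|\wh s_{ij}-\rho_{ij}|=O(\tau(1-\rho_{ij}))$. Between these two numbers, a regular $\Phi$ has $|\Phi'|\le C(1-\rho_{ij})^{-1/2}$ and $|\Phi''|\le C(1-\rho_{ij})^{-3/2}$. Taylor's formula and Lemma~\ref{lem:layer} give
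\begin{align*}
\Phi(\wh s_{ij})=\Phi(\rho_{ij})+\Phi'(\rho_{ij})\ov q_{ij}+O(\tau^2),\qquad\Phi'(\rho_{ij})\ov q_{ij}=O(\tau).
\end{align*}
Define the symmetric matrices
\begin{align*}
Z=Q\odot F'(\rho)\odot q+\nu\nu^\top\odot\big(G(\rho)\odot p+G'(\rho)\odot q\big),\qquad N=V\odot F(\rho)+Z .
\end{align*}
Substituting the expansions above, and that of $\wh\nu_i\wh\nu_j$, into the definition of $M_l$, we obtain
\begin{align}\label{eq:linearized}
M_l=\ov N+O(\ell/m),\qquad\E N=M+O(1/m).
\end{align}

\emph{Step 2: the second moment.}
We claim that
\begin{align}\label{eq:second}
\E[\one_\Omega N^2]\preceq C\ell^8n\,(M+\lambda I).
\end{align}
Since $N^2\preceq2(V\odot F(\rho))^2+2Z^2$, we may treat the two parts separately. The matrix $V\odot F(\rho)$ is positive semidefinite, and its trace is at most $C\ell n$ on $\Omega$. So
\begin{align*}
\E[\one_\Omega(V\odot F(\rho))^2]\preceq C\ell n\,\E[V]\odot F(\rho)\preceq C\ell n\,\big(M+C(n/m)I\big).
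\end{align*}

If $l=L$, then $Z=0$. Let $l<L$. Row $i$ of $Z$ is a sum of three vectors $y\odot\xi$. Here $\xi$ is as in Lemma~\ref{lem:row}, and $y$ is either row $i$ of $Q$ or the vector $\nu_i\nu$. In both cases $y$ has bounded entries and $yy^\top\preceq CQ$. In the first case this holds because $Q\succeq0$ and $Q_{ii}\le C$. In the second it holds because $Q\succeq\nu\nu^\top/\pi$. Therefore
\begin{align*}
\E[\one_\Omega(y\odot\xi)(y\odot\xi)^\top]\preceq yy^\top\odot(C\ell^8K_*+C\lambda I)\preceq C\ell^8Q\odot K_*+C\lambda I\preceq C\ell^8(M+\lambda I),
\end{align*}
where the first step follows from Lemma~\ref{lem:row}, and the last from Lemma~\ref{lem:dominate} and \eqref{eq:M}. The matrix $Z^2$ is the sum of the outer products of the $n$ rows of $Z$. This proves \eqref{eq:second}.

\emph{Step 3: concentration.}
With high probability all rows of $W_l$ lie in $\Omega$. The entries of $N$ have bounded second moments, so $\E[\one_\Omega N]=\E N+O(1/m)$ by Cauchy--Schwarz. Put $R=(M+\lambda I)^{-1/2}$ and $\wt N=\one_\Omega RNR$. On $\Omega$ the entries of $N$ are $O(\ell)$, so $\|\wt N\|\le C\ell n/\lambda$. Since $R^2\preceq I/\lambda$, \eqref{eq:second} gives
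\begin{align*}
\E\wt N^2\preceq\lambda^{-1}R\,\E[\one_\Omega N^2]\,R\preceq C\ell^8(n/\lambda)\,I .
\end{align*}
By matrix Bernstein, the average of $m$ copies of $\wt N$ is within $C\sqrt{\ell^9n/(\lambda m)}+C\ell^2n/(\lambda m)$ of its mean with high probability. The entrywise errors from \eqref{eq:linearized} and from the truncation add $C\ell n/(\lambda m)$. The first of these three terms dominates.
\end{proof}

\subsection{The output layer}\label{sec:output}

The following argument is the iterated Khintchine inequality for a matrix chaos \cite{hp93}.

\begin{lemma}\label{lem:output}
With high probability, $\|\Hd-M_L\|_{M_L}\le C\ell\sqrt{n/(\lambda m)}$.
\end{lemma}
\begin{proof}
Condition on the hidden layers. Put $R=(M_L+\lambda I)^{-1/2}$ and $\vartheta=n/(\lambda m)\le1$. Let $B_r$ be the matrix whose $i$-th row is row $r$ of $J_L(x_i)$, and let $A_{rs}=RB_rB_s^\top R$. Then
\begin{align*}
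R(\Hd-M_L)R=\mathcal A(a,a)-\E\mathcal A(a,a),\qquad\text{where }\mathcal A(a,a')=\sum_{r,s}a_ra'_sA_{rs}.
\end{align*}
Let $a'$ be an independent copy of $a$, and let $a_\pm=(a\pm a')/\sqrt2$. These are independent standard Gaussian vectors, and $\mathcal A(a_+,a_+)-\mathcal A(a_-,a_-)=\mathcal A(a,a')+\mathcal A(a,a')^\top$. By Jensen's and Markov's inequalities, it is enough to show that
\begin{align*}
\big(\E\|\mathcal A(a,a')\|^{10\ell}\big)^{1/(10\ell)}\le C\ell\sqrt\vartheta .
\end{align*}

Apply Part~3 of Lemma~\ref{lem:matrix} in $a$. The two resulting quantities are the norms of the block row and the block column formed by the matrices $\sum_sa'_sA_{rs}$. Both are Gaussian series in $a'$, so we can apply the lemma again. This bounds the left side by $C\ell$ times the largest of
\begin{align*}
\Big\|\sum_{r,s}A_{rs}A_{rs}^\top\Big\|^{1/2},\qquad\Big\|\sum_{r,s}A_{rs}^\top A_{rs}\Big\|^{1/2},\qquad\big\|[A_{rs}]_{r,s}\big\|,\qquad\big\|[A_{sr}]_{r,s}\big\| .
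\end{align*}
The first two are equal, since $A_{rs}^\top=A_{sr}$. By \eqref{eq:jnorm},
\begin{align*}
\sum_sB_s^\top R^2B_s\preceq\lambda^{-1}\sum_iJ_L(x_i)^\top J_L(x_i)\preceq C\vartheta I .
\end{align*}
Also $\sum_rB_rB_r^\top\preceq M_L$. Hence the first two quantities are at most $C\sqrt\vartheta$.

For the last two, remove the factors $R$, at a cost of $1/\lambda$, and reorder the indices. The result is an $n\times n$ array whose $(i,j)$ block is $J_L(x_i)J_L(x_j)^\top$ or its transpose. Each block has norm at most $C/m$, so both quantities are at most $C\vartheta$.
\end{proof}

\subsection{Main result}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Consider the sequence $\Hc=M_0,M_1,\dots,M_L,\Hd$, and add $\lambda I$ to each member. By Lemmas~\ref{lem:hidden} and~\ref{lem:output} and the condition on $m$, each member lies between $1-\epsilon'$ and $1+\epsilon'$ times the preceding one, where $\epsilon'=\epsilon/(2L+2)$. Multiplying the $L+1$ factors gives \eqref{eq:main}.
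\end{proof}

\section{The smallest eigenvalue at square-root width}\label{app:eigen}

Section~\ref{sec:smallball} shows that small subsets of the data become linearly independent in a hidden layer. Section~\ref{sec:equalize} turns this into a statement about all $n$ points. Section~\ref{sec:eigenproof} proves Theorem~\ref{thm:eigen}.

\subsection{Small subsets are independent}\label{sec:smallball}

Isolating the kink of one data point is a standard idea \cite{ll18,als19}, and gives an event of probability about $\delta/k$. Using many kinks at once removes the factor $k$.

\begin{lemma}[Small-ball inequality]\label{lem:smallball}
Let $y_1,\dots,y_k$ be $\delta$-separated unit vectors, let $u\in\R^k$ be a unit vector, and let $\varphi(w)=\sum_iu_i\sigma(w^\top y_i)$. For a standard Gaussian $w$,
\begin{align*}
\Pr\big[|\varphi(w)|\ge c\delta/k^3\big]\ge c\delta .
\end{align*}
\end{lemma}
\begin{proof}
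Order the indices so that $|u_1|\ge\dots\ge|u_k|$, and choose $j$ to maximize $j^2|u_j|$. Then $|u_i|\le j^2|u_j|/i^2$ for all $i$, and so
\begin{align}\label{eq:level}
\sum_{i>j}|u_i|\le j|u_j|,\qquad1\le\|u\|_1\le2j^2|u_j| .
\end{align}
Let $t=c_0\delta/j$ for a small constant $c_0$. Let $w'$ be an independent copy of $w$, and put $g_i=w^\top y_i$ and $g_i'=w'^\top y_i$. The identity $\sigma(x+y)+\sigma(x-y)-2\sigma(x)=\sigma(|y|-|x|)$ gives
\begin{align}\label{eq:threepoint}
\varphi(w\cos t+w'\sin t)+\varphi(w\cos t-w'\sin t)-2\varphi(w)\cos t=\sum_iu_i\xi_i,
\end{align}
where $\xi_i=\sigma(|g_i'|\sin t-|g_i|\cos t)$.

Fix $i\le j$. The event $\mathcal B_i=\{|g_i|\le t/4,\ 1\le|g'_i|\le2\}$ has probability at least $ct$, and it implies $\xi_i\ge t/2$. Let $r\ne i$. Given $g_i$ and $w'$, the variable $g_r$ is Gaussian with variance at least $\delta^2/2$, so its density is at most $1/\delta$. Also $\E[(g'_r)^2\mid\mathcal B_i]\le5$. It follows that
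\begin{align*}
\Pr[\xi_r>0\mid\mathcal B_i]\le Ct/\delta,\qquad\E[\xi_r\mid\mathcal B_i]\le Ct^2/\delta,
\end{align*}
with $C$ independent of $c_0$. Let $\mathcal E_i$ be the part of $\mathcal B_i$ on which
\begin{align*}
\xi_r=0\ \text{ for all }r\le j\text{ with }r\ne i,\qquad\text{and}\qquad\sum_{r>j}|u_r|\xi_r\le t|u_j|/4 .
\end{align*}
By a union bound, Markov's inequality and \eqref{eq:level}, we have $\Pr[\mathcal E_i\mid\mathcal B_i]\ge1-Cc_0\ge1/2$.

The events $\mathcal E_1,\dots,\mathcal E_j$ are disjoint, so their union has probability at least $cjt\ge c\delta$. On this union, \eqref{eq:threepoint} has modulus at least $t|u_j|/4\ge c\delta/k^3$. One of the three values of $\varphi$ then has modulus at least a quarter of this. All three arguments are standard Gaussian vectors, and the claim follows.
\end{proof}

\begin{lemma}[One subset]\label{lem:subset}
Let the data be $\delta$-separated, and fix $l\ge1$. Condition on the layers before $l$. Fix a set of at most $k\le n$ indices, and let $\gamma^2$ be the smallest eigenvalue of the Gram matrix of the corresponding vectors $h_l(x_i)$. With high probability:
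\begin{enumerate}
\item If $m\ge Ck\ell/\delta$, then $\gamma^2\ge c\delta^3/k^6$.
\item If $k=1$ or $m\ge Ck\ell^4/\delta^3$, then $\gamma^2\ge c\delta^3\log^{-3/2}(2n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The inputs of the layer have norms in $[1/2,2]$ and are $c\delta$-separated after normalization. Normalizing changes $\gamma$ by a constant factor, so we assume that they are unit vectors.

\emph{Part 1.} Fix a unit vector $u$. By Lemma~\ref{lem:smallball} and the scalar Chernoff bound, with probability $1-e^{-c\delta m}$ at least $c\delta m$ neurons have $|\varphi(w_r)|\ge c\delta/k^3$. Then
\begin{align*}
\Big\|\sum_iu_ih_l(x_i)\Big\|\ge\gamma_0:=c\delta^{3/2}/k^3 .
\end{align*}
By Corollary~\ref{cor:good}, the left side is $2\sqrt k$-Lipschitz in $u$. The unit sphere has a $\gamma_0/(4\sqrt k)$-net of size $\exp(Ck\log(2k/\delta))\le e^{Ck\ell}$. A union bound over the net gives $\gamma\ge\gamma_0/2$.

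\emph{Part 2.} The case $k=1$ is Corollary~\ref{cor:good}. Otherwise, the Gram matrix is an average of $m$ independent matrices $vv^\top$. By Lemma~\ref{lem:population}, their mean is at least $\mu I$, where $\mu=c\delta^3\log^{-3/2}(2n)$. Discard the terms with $\max_iv_i^2>C\ell$. This only decreases the average, and it changes the mean by at most $1/m\le\mu/2$ in norm. The remaining terms have norm at most $Ck\ell$. Matrix Chernoff applies because $m\ge Ck\ell^2/\mu$.
\end{proof}

\subsection{Equalizing the leverage scores}\label{sec:equalize}

\begin{lemma}[Flat scaling]\label{lem:equalize}
Let $h_1,\dots,h_n\in\R^m$, $p\in(0,1]$ and $\gamma>0$. For each $i$, let $T_i\subseteq[n]\setminus\{i\}$ contain each index independently with probability $p$. Suppose that, for every $i$, the distance from $h_i$ to the span of $\{h_j:j\in T_i\}$ is at least $\gamma$ with probability at least $1/2$. Put $\beta=p/(40\log(8n))$. Then there is a matrix $0\prec A\preceq I$ such that
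\begin{align*}
h_i^\top Ah_i\ge\frac{\gamma^2}2\ \text{ for all }i,\qquad\sum_{i=1}^n\frac{A^{1/2}h_ih_i^\top A^{1/2}}{h_i^\top Ah_i}\preceq\frac1\beta I .
\end{align*}
\end{lemma}
\begin{proof}
Maximize
\begin{align*}
\beta\sum_i\log\mu_i-\log\det\Big(I+\sum_i\mu_ih_ih_i^\top\Big)
\end{align*}
over $0<\mu_i\le4\beta/\gamma^2$. The maximum is attained, since the objective tends to $-\infty$ when any $\mu_i$ tends to $0$. At a maximizer, put
\begin{align*}
A=\Big(I+\sum_i\mu_ih_ih_i^\top\Big)^{-1},\qquad P_i=\mu_iA^{1/2}h_ih_i^\top A^{1/2}.
\end{align*}
Then $A+\sum_iP_i=I$. The first-order conditions say that the ridge leverage scores satisfy
\begin{align}\label{eq:kkt}
\|P_i\|=\mu_ih_i^\top Ah_i\le\beta,\qquad\text{with equality unless }\mu_i=4\beta/\gamma^2 .
\end{align}

Fix $i$ and write $T=T_i$. For $j\ne i$, the matrices $(p^{-1}\one[j\in T]-1)P_j$ are independent and centered. They have norm at most $\beta/p$ and total variance at most $\beta/p$, and they act on a space of dimension at most $n$. By matrix Bernstein, their sum has norm at most $1/4$ with probability at least $3/4$. On that event, the matrix $M_T=p^{-1}\sum_{j\in T}\mu_jh_jh_j^\top$ satisfies
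\begin{align*}
A^{1/2}(I+M_T)A^{1/2}\succeq I-P_i-\tfrac14I\succeq\tfrac12I .
\end{align*}
Some $T$ satisfies both this and the distance condition. For that $T$,
\begin{align*}
h_i^\top Ah_i\ge\tfrac12h_i^\top(I+M_T)^{-1}h_i\ge\gamma^2/2,
\end{align*}
where the second step holds because $(I+M_T)^{-1}$ dominates the projection onto the orthogonal complement of $\{h_j:j\in T\}$. This is the first claim.

Together with \eqref{eq:kkt}, it gives $\mu_i\le2\beta/\gamma^2$. So equality holds in \eqref{eq:kkt} for every $i$. The sum in the second claim is then $\beta^{-1}\sum_iP_i\preceq\beta^{-1}I$.
\end{proof}

\subsection{Main result}\label{sec:eigenproof}

\begin{proof}[Proof of Theorem~\ref{thm:eigen}]
Take $k=\lceil\sqrt n\rceil$ in Part~1 and $k=\lceil\delta\sqrt n\rceil$ in Part~2. In each case the corresponding part of Lemma~\ref{lem:subset} applies to layer $L-1$. Let $\gamma^2$ be the lower bound it gives. In both cases we also have
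\begin{align}\label{eq:lastwidth}
m\ge C\ell^3n/(k\delta).
\end{align}

Put $h_i=h_{L-1}(x_i)$ and $p=k/(4n)$, and draw $T_i$ as in Lemma~\ref{lem:equalize}, independently of the network. By Markov's inequality, $|T_i|\ge k$ with probability at most $1/4$. For each fixed $T_i$ with $|T_i|<k$, apply Lemma~\ref{lem:subset} to $T_i\cup\{i\}$. With high probability over $W_{L-1}$, the vector $h_i$ is then at distance at least $\gamma$ from the span of $\{h_j:j\in T_i\}$.

By Fubini's theorem and Markov's inequality, with high probability over $W_{L-1}$, the sets of size below $k$ for which this fails have total probability at most $1/4$. A union bound over $i$ verifies the condition of Lemma~\ref{lem:equalize}. Condition on such a $W_{L-1}$, and let $A$ and $\beta$ be given by that lemma.

Let $\Gamma=\diag(\sqrt{h_i^\top Ah_i})$, and let $\wt G$ be the Gram matrix of the unit vectors $A^{1/2}h_i/\Gamma_{ii}$. Then
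\begin{align*}
[h_i^\top h_j]_{ij}\succeq\Gamma\wt G\Gamma,\qquad\Gamma^2\succeq\tfrac12\gamma^2I,\qquad\|\wt G\|\le1/\beta\le C\ell n/k .
\end{align*}
Let $w_r$ be row $r$ of $W_L$, and let $D_r=\diag(\sigma'(w_r^\top h_i))$. Keeping only the derivatives with respect to $W_L$,
\begin{align*}
\Hd\succeq\frac2m\sum_ra_r^2D_r[h_i^\top h_j]_{ij}D_r\succeq\Gamma\Big(\sum_rX_r\Big)\Gamma,\qquad X_r=\frac2m\one[|a_r|\ge1]\,D_r\wt GD_r .
\end{align*}
The $X_r$ are independent and positive semidefinite, with norm at most $C\ell n/(km)$. Let $S$ be the cosine matrix of the $h_i$. Then
\begin{align*}
\sum_r\E X_r=\Pr[|a_1|\ge1]\;\kappa_0(S)\odot\wt G\succeq c\,\delta\log^{-1/2}(2n)\,I,
\end{align*}
where the last step uses Lemma~\ref{lem:population} and the fact that $\wt G$ has unit diagonal. By matrix Chernoff and \eqref{eq:lastwidth}, with high probability
\begin{align*}
\lambda_{\min}(\Hd)\ge c\,\gamma^2\delta\log^{-1/2}(2n).
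\end{align*}
Substituting the two values of $\gamma^2$ completes the proof.
\end{proof}

\section{Lower bounds}\label{app:lower}

Let $D_l(x)=\diag(\sigma'(W_lh_{l-1}(x)))$. The backward vectors are
\begin{align*}
b_L(x)=\sqrt{2/m}\,D_L(x)a,\qquad b_l(x)=\sqrt{2/m}\,D_l(x)W_{l+1}^\top b_{l+1}(x).
\end{align*}
The gradient of $f$ consists of $h_L(x)$ and the matrices $b_l(x)h_{l-1}(x)^\top$. Call a neuron \emph{unstable} on a set of inputs if its entry of $D_l(x)$ is not constant on that set. We use Corollary~\ref{cor:good} with $\zeta=0.05$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}, Part 1]
Take $n/2$ copies each of two unit vectors $x,y\in\R^2$ at angle $\phi=20\pi\lambda/n$. By assumption, $m\phi$ is at most a small constant. The matrix $\Hc$ has rank at most $2$, so $s_\lambda(\Hc)\le2$. Let $u$ have entries $n^{-1/2}$ on the copies of $x$ and $-n^{-1/2}$ on the copies of $y$.

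In Definition~\ref{def:ntk}, the difference between the $(x,x)$ and $(x,y)$ entries of $\Theta_l$ is nondecreasing in $l$. For $l=1$ it is at least $1-\kappa_0(\cos\phi)=\phi/\pi$. Hence $u^\top\Hc u\ge n\phi/(2\pi)=10\lambda$.

By Corollary~\ref{cor:good}, the angle between $h_l(x)$ and $h_l(y)$ is $O(\phi)$ in every layer. So each neuron is unstable on $\{x,y\}$ with conditional probability $O(\phi)$. With probability at least $0.9$, no neuron is unstable, and all $\|W_l\|$ and $\|a\|$ are at most $3\sqrt m$. Then $b_l(x)=b_l(y)$ has norm $O(1)$, and $\|h_l(x)-h_l(y)\|=O(\phi)$. Therefore
\begin{align*}
u^\top\Hd u=\frac n4\|\nabla_\theta f(\theta_0,x)-\nabla_\theta f(\theta_0,y)\|^2\le Cn\phi^2\le\lambda .
\end{align*}
Since $2\lambda<11\lambda/2$, the left inequality in \eqref{eq:main} fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, Part 2]
In dimension $d=O(\log n)$, choose a unit vector $x_0$ and unit vectors $y_1,\dots,y_n$ orthogonal to $x_0$, with $y_i^\top y_j\le1/2$ for $i\ne j$. Normalized random sign vectors have this property with positive probability. The points $x_i=\sqrt{1-\delta^2}\,x_0+\delta y_i$ are $\delta$-separated.

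By Corollary~\ref{cor:good}, in each layer the normalized pre-activation of a neuron at $x_i$ is $s_ig_0+t_ig_i$. Here $s_i\ge1/2$ and $|t_i|\le C\delta$. The variable $g_0$ is the normalized pre-activation at $x_0$, and the $g_i$ are standard Gaussians that are jointly independent of $g_0$. The neuron can be unstable on $\{x_0,\dots,x_n\}$ only if $|g_0|\le C\delta\max_{i\ge1}|g_i|$. This has probability at most $C\delta\sqrt{\log n}$. By Markov's inequality, with probability at least $0.9$ the total number of unstable neurons is
\begin{align*}
U\le C\delta m\sqrt{\log n}.
\end{align*}

The vector $h_l(x_i)$ is a fixed linear image of $h_{l-1}(x_i)$, plus a vector supported on the unstable neurons of layer $l$. So for each $l$, the vectors $h_l(x_i)$ span a space of dimension at most $d+U$. The same argument, run backward, shows that the $b_l(x_i)$ span a space of dimension at most $1+U$. Hence
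\begin{align*}
\operatorname{rank}\Hd\le(L+1)(d+U)(1+U),
\end{align*}
which is less than $n$ under the stated condition. For $L=1$, the vectors $h_0(x_i)$ span at most $d$ dimensions. The rank is then at most $d(1+U)+d+U$, which gives the last claim.
\end{proof}

\section{Training}\label{app:train}

This section follows the lazy training argument of \cite{cob19}. Put $\chi=mn/\zeta$. Those of $1/\epsilon$, $1/\lambda$ and $1/\delta$ that occur in the width condition are at most $\chi$.

\subsection{Linearization}

\begin{lemma}\label{lem:lazy}
Outside an event of probability $\zeta/2$ and the exceptional event of Corollary~\ref{cor:good}, the following holds for all $x$ in $X$ or $X'$ and all $\|\theta-\theta_0\|\le c/\chi$. The function $f(\cdot,x)$ is differentiable at $\theta$, and
\begin{align*}
\|\nabla f(\theta,x)\|\le C,\qquad\|\nabla f(\theta,x)-\nabla f(\theta_0,x)\|\le C\|\theta-\theta_0\| .
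\end{align*}
\end{lemma}
\begin{proof}
There are at most $2nmL$ pre-activations. Given the earlier layers, each is Gaussian with variance at least $1/4$. So except with probability $\zeta/2$, all have modulus at least $c_1/\chi$ for a constant $c_1>0$. By Corollary~\ref{cor:good} and induction on $l$, moving from $\theta_0$ to $\theta$ changes $h_l(x)$ by $O(\|\theta-\theta_0\|/\sqrt m)$. It changes the pre-activations by $O(\|\theta-\theta_0\|)$. Thus for small $c$ no activation changes, and
\begin{align*}
f(\theta,x)=(2/m)^{L/2}\,a^\top D_LW_L\cdots D_1(W_1x)
\end{align*}
with fixed $D_l$. This is multilinear in $L+1$ factors of norm $O(\sqrt m)$. Its first and second derivatives therefore have norm $O(1)$.
\end{proof}

Change variables to $\beta=\alpha(\theta-\theta_0)$. Let $u(\beta)\in\R^n$ be the vector of training predictions, let $\mathcal J(\beta)$ be its Jacobian, and let $\mathcal J=\mathcal J(0)$. Then $\mathcal J\mathcal J^\top=\Hd$, and the iteration is
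\begin{align*}
\beta_{t+1}=\beta_t-\eta\big(\mathcal J(\beta_t)^\top(u(\beta_t)-Y)+\lambda\beta_t\big),\qquad\beta_0=0 .
\end{align*}
On the ball $\mathcal B=\{\|\beta\|\le\chi^{10}\}$, Lemma~\ref{lem:lazy} gives
\begin{align}\label{eq:lazy}
\|\mathcal J(\beta)\|\le C\sqrt n,\qquad\|\mathcal J(\beta)-\mathcal J\|\le\chi^{11}/\alpha,\qquad\|u(\beta)-\mathcal J\beta\|\le\chi^{21}/\alpha .
\end{align}
The same bounds hold for the test predictions. The constant in $\eta=c/n$ is chosen so that $\eta(\|\Hd\|+\lambda)\le1$.

\subsection{Convergence to zero loss}

\begin{proof}[Proof of Theorem~\ref{thm:fit}]
By Theorem~\ref{thm:eigen}, $\Hd\succeq\mu I$, where $1/\mu\le\chi^5$. Let $e_t=u(\beta_t)-Y$. Suppose that $\beta_s\in\mathcal B$ and $\|e_s\|\le(1-\eta\mu/2)^s\|Y\|$ for all $s\le t$. Then
\begin{align*}
\|\beta_{t+1}\|\le C\eta\sqrt n\sum_{s\le t}\|e_s\|\le Cn/\mu,
\end{align*}
so $\beta_{t+1}\in\mathcal B$. Let $\ov{\mathcal J}$ be the average of $\mathcal J(\cdot)$ on the segment from $\beta_t$ to $\beta_{t+1}$. Then $e_{t+1}=(I-\eta\ov{\mathcal J}\mathcal J(\beta_t)^\top)e_t$. By \eqref{eq:lazy} and the size of $\alpha$, we have $\|\ov{\mathcal J}\mathcal J(\beta_t)^\top-\Hd\|\le\mu/2$. Hence $\|e_{t+1}\|\le(1-\eta\mu/2)\|e_t\|$, which completes the induction.
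\end{proof}

\subsection{Equivalence with kernel ridge regression}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Let $z=(\Hd+\lambda I)^{-1}Y$ and $\beta^*=\mathcal J^\top z$. Then $\|\beta^*\|\le\sqrt{n/\lambda}\le\chi$. By \eqref{eq:lazy}, on $\mathcal B$ the gradient of the objective is within $\chi^{23}/\alpha$ of $(\mathcal J^\top\mathcal J+\lambda I)(\beta-\beta^*)$. By induction, the iterates stay in $\mathcal B$ and satisfy
\begin{align*}
\|\beta_t-\beta^*\|\le(1-\eta\lambda)^t\|\beta^*\|+\chi^{23}/(\alpha\lambda).
\end{align*}
For $t\ge C\ell n/\lambda$, this and \eqref{eq:lazy} give $\|u_t(X')-\Hd_{X'X}z\|\le\epsilon$.

It remains to compare $\Hd_{X'X}z$ with $u^*(X')$. Let $K$ be the infinite-width kernel matrix of all $2n$ points, and let $K+\Delta$ be the finite-width one. Theorem~\ref{thm:spectral} with accuracy $\epsilon/2$ gives $\|\Delta\|_K\le\epsilon/2$. Put $V=[-\Hc_{X'X}(\Hc+\lambda I)^{-1},\ I]$. Substituting $Y=(\Hd+\lambda I)z$ in the definition of $u^*$, we find
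\begin{align*}
\Hd_{X'X}z-u^*(X')=V\Delta\begin{bmatrix}z\\0\end{bmatrix}.
\end{align*}
Moreover, $V(K+\lambda I)V^\top=P+\lambda I$. Therefore
\begin{align*}
\|\Hd_{X'X}z-u^*(X')\|\le\frac\epsilon2\sqrt{\lambda+\|P\|}\;\|(\Hc+\lambda I)^{1/2}z\|\le\epsilon\sqrt{\lambda+\|P\|}\;\|(\Hc+\lambda I)^{-1/2}Y\|,
\end{align*}
where the last step follows from $\Hd+\lambda I\succeq\frac12(\Hc+\lambda I)$.
\end{proof}

\begin{lemma}[Independent test data]\label{lem:iid}
If the $2n$ points of $X$ and $X'$ are i.i.d.\ and $\lambda\ge C\ell$, then $\|P\|\le3\lambda$ with high probability over the data.
\end{lemma}
\begin{proof}
Let $\phi_i$ and $\phi_i'$ be the feature vectors of $x_i$ and $x_i'$ for the infinite-width kernel. They have squared norm $L+1$, and we work in their span. Put $B=\sum_i\phi_i\phi_i^\top$, $B'=\sum_i\phi_i'\phi_i'^\top$ and $T=B+B'+\lambda I$. By the Woodbury identity,
\begin{align*}
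\|P\|=\lambda\,\|(B+\lambda I)^{-1/2}B'(B+\lambda I)^{-1/2}\| .
\end{align*}
Condition on the unordered pairs $\{x_i,x_i'\}$. Then $T$ is fixed, and $T^{-1/2}(B'-B)T^{-1/2}$ is a sum of fixed matrices with independent random signs. Their norms and their total variance are at most $C/\lambda$. By matrix Bernstein, $B'-B\preceq T/2$ with high probability. This is the same as $B'\preceq3B+\lambda I$, which proves the claim.
\end{proof}

\end{document}
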